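\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}\newcommand{\z}{\mathbf{z}}\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}\newcommand{\q}{\mathbf{q}}\newcommand{\h}{\mathbf{h}}
\newcommand{\vb}{\mathbf{v}}\newcommand{\rb}{\mathbf{r}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}\newcommand{\Hb}{\mathbf{H}}\newcommand{\J}{\mathbf{J}}
\newcommand{\Pb}{\mathbf{P}}\newcommand{\Phib}{\boldsymbol\Phi}
\newcommand{\thetab}{\boldsymbol\theta}\newcommand{\rhob}{\boldsymbol\rho}
\newcommand{\phib}{\boldsymbol\phi}\newcommand{\sig}{\boldsymbol\sigma}
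\newcommand{\Ac}{\mathcal{A}}\newcommand{\Cc}{\mathcal{C}}\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}\newcommand{\Qc}{\mathcal{Q}}\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\TV}{TV}

\title{Minimax Regret of Multinomial Logistic Regression Bandits\\ on Convex Decision Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multinomial logit (MNL) regression bandit, a user answers each $d$-dimensional action with one of $K+1$ outcomes, and every outcome carries a known revenue. Amani and Thrampoulidis, who introduced the problem, proved a regret bound linear in $K$. Later work reduced this to $\sqrt K$, which is now regarded as the optimal scaling. In applications, however, only a few outcomes are profitable (e.g., `buy', `subscribe'), and the rest are different ways of declining. In this paper, we show that on convex decision sets the optimal exponent of $K$ is determined by the number $m$ of outcomes whose revenue exceeds the optimal expected revenue. For every fixed $m\ge4$, the minimax regret over long horizons is
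\[
\tilde\Theta\big(d\,K^{\frac12-\frac1{m-1}}\sqrt T\big),
\]
whereas for $m\le3$ no power of $K$ is needed. The lower bound holds for all algorithms, and its exponent of $K$ is already forced on the unit ball of dimension $2m+1$. The upper bound is achieved by an elimination algorithm that does not know $m$.
\end{abstract}

\section{Introduction}

In a stochastic linear bandit the mean reward is a linear function of a $d$-dimensional action, and the optimal regret after $T$ rounds is $\tilde\Theta(d\sqrt T)$ \citep{dani,abbasi}. Generalized linear bandits pass this function through a link \citep{filippi}. Their best known instance, the logistic bandit, describes users who have two possible responses \citep{faury}. \citet{amani} extended the model to $K+1$ responses drawn from a multinomial logit (MNL) distribution. Their algorithm MNL-UCB has regret $\tilde O(dK\sqrt{\kappa T})$, where $1/\kappa$ is the smallest curvature of the model, and they argued from the number of unknown parameters that the factor $K$ is unavoidable. Subsequent papers report upper bounds that scale as $\sqrt K$, together with a matching lower bound \citep{lee,boudart}. In this paper, we determine how far the dependence on $K$ can be improved when the decision set is convex. In a linear or logistic bandit, the average of two actions is never better than both of them. In an MNL bandit it can be, and this turns out to change the minimax rate.

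For a concrete case, consider an offer with continuously adjustable attributes. The user may accept it in one of a few ways, or dismiss it for one of a long list of reasons. The dismissals earn nothing, but each has its own unknown parameter and competes with the paying outcomes. Does the agent have to pay for the length of the list? We find that with up to three paying outcomes the leading term of the regret is at most logarithmic in $K$. With four it grows as $K^{1/6}$, with five as $K^{1/4}$, and it approaches $\sqrt K$ only as the number of paying outcomes grows.

{\bf Outline.} Section \ref{sec:form} sets up the model. Section \ref{sec:upper} studies the geometry of near-optimal actions and derives an algorithm and its regret bound. Section \ref{sec:lower} gives the matching lower bound, and Section \ref{sec:disc} discusses the assumptions. The longer proofs are in the appendices.

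{\bf Notation.} We write $k=K+1$, $[n]=\{1,\dots,n\}$, $(t)_+=\max(t,0)$ and $\|\vb\|_{\A}^2=\vb^T\A\vb$. An unmarked norm is Euclidean, $\otimes$ is the Kronecker product, $\preceq$ is the Loewner order, and $\mathbf e_i$ are the standard basis vectors. Square roots and logarithms of vectors are taken entrywise. The letters $c,C$ denote positive absolute constants, and $c_m,C_m$ denote positive constants that depend only on $m$. The notation $\tilde O,\tilde\Theta$ hides logarithmic factors.

\subsection{Problem formulation}\label{sec:form}

{\bf Reward Model.} We use the model of \citet{amani}, but keep the outside outcome $0$ as an explicit coordinate. A parameter $\thetab\in\R^{kd}$ consists of blocks $\bar\thetab_0=\mathbf 0$ and $\bar\thetab_1,\dots,\bar\thetab_K\in\R^d$. At round $t$ the agent plays $\x_t$ in a known set $\Dc\subset\R^d$ and observes $y_t\in\{0,\dots,K\}$, drawn from $\z(\x_t,\thetab_*)$, where $\thetab_*$ is unknown and
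\[
z_i(\x,\thetab)=\frac{\exp(\bar\thetab_i^T\x)}{\sum_{j=0}^K\exp(\bar\thetab_j^T\x)}.
\]
We call $\bar\thetab_i^T\x$ the \emph{logit} of outcome $i$, and its exponential the \emph{weight}. Outcome $i$ yields a known revenue $\rho_i$, with $\rho_0=0$. The expected revenue is $\mu(\x,\thetab)=\rhob^T\z(\x,\thetab)$.

{\bf Goal.} With $\mu_*=\max_{\x\in\Dc}\mu(\x,\thetab_*)$, the agent seeks to minimize the pseudo-regret
\[
R_T=\sum_{t=1}^T\big(\mu_*-\mu(\x_t,\thetab_*)\big).
\]

\begin{assumption}[Boundedness]\label{as:b}
$\Dc$ is a compact subset of the unit ball, $\rhob\in[0,1]^k$, and $\thetab_*$ lies in the set $\Theta$ of parameters with $\|\thetab\|\le S$, for a known $S\ge1$.
\end{assumption}
\begin{assumption}[Convexity]\label{as:c}
$\Dc$ is convex and contains the origin.
\end{assumption}
\begin{assumption}[Profitable outcomes]\label{as:m}
At most $m$ outcomes satisfy $\rho_i>\mu_*$.
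\end{assumption}

The last assumption holds in particular when $\rhob$ has at most $m$ nonzero entries. Our bounds are expressed through
\[
\Lambda=K^{1-\frac2{m-1}}\quad\text{if } m\ge4,\qquad\qquad \Lambda=\log^2(2K)\quad\text{if } m\le3.
\]

\subsection{Contributions}

\noindent$\bullet$ We show that among near-optimal actions of a convex set, the distribution of the unprofitable outcomes varies no faster than that of the profitable ones. As a result, these actions have effective dimension $O(\Lambda d)$ rather than $Kd$.

\noindent$\bullet$ We give an algorithm with regret $\tilde O(d\sqrt{\Lambda T})$, plus a term that is polynomial in $K,d,S$ and logarithmic in $T$ (Theorem \ref{thm:upper}). Neither term involves $\kappa$.

\noindent$\bullet$ For each $m\ge4$, we construct convex instances on which every algorithm has regret at least $c_md\sqrt{\Lambda T}$ (Theorem \ref{thm:lower}). This matches the upper bound in $d$, $K$ and $T$, up to a factor $\sqrt{\log T}$.

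\subsection{Related works}

{\bf Logistic Bandits.} For $K=1$, \citet{faury} moved $\kappa$ out of the leading term of the regret, and \citet{abeille} proved matching instance-dependent upper and lower bounds.

{\bf Multinomial Logistic Regression Bandits.} After \citet{amani}, \citet{zhang} obtained a leading term $\tilde O(dK\sqrt T)$ with a cost per round that does not grow with time, and \citet{he} reduced this cost by sketching. \citet{lee} state a leading term $\tilde O(dS\sqrt{KT})$. The closest work is that of \citet{boudart}. For finite decision sets they state a leading term $\tilde O(\sigma_*d\sqrt{KT})$, where $\sigma_*^2$ is the variance of the revenue at an optimal action. They also state a lower bound of the same form on the unit sphere, which is not convex. For convex sets and bounded $m$, Theorem \ref{thm:upper} lowers the worst-case exponent of $K$ in all these upper bounds, and Theorem \ref{thm:lower} shows that it cannot be lowered further. We know of no earlier minimax rate in this model with an exponent strictly between $0$ and $1/2$.

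{\bf Techniques.} Our algorithm combines standard parts: a warm-up phase as in \citet{boudart}, phased elimination with optimal designs \citep[Chapter 22]{lattimore}, a one-step correction of the feasible estimator of \citet{amani}, and medians of independent estimates. The quantity in Lemma \ref{lem:env} is the sum of \citet{shtarkov}; chaining bounds for such sums appear in \citet{cesa}. The scale $K^{-2/(m-1)}$ is familiar from the approximation of convex bodies in $\R^m$ by polytopes \citep{dudley}. Our lower bound follows the outline of the one for finitely many arms \citep{auer}. Its factor $d$ comes from a uniform version of the soft-covering argument \citep{han}, and is related to optimal-value estimation in linear bandits \citep{maiti,meisami}.

\section{An Elimination Algorithm for Convex Decision Sets}\label{sec:upper}

Let $\A(\x,\thetab)=\diag(\z)-\z\z^T$, with $\z=\z(\x,\thetab)$. This is the Jacobian of $\z$ in the logits, and
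\begin{equation}\label{eq:var}
\vb^T\A\vb=\min_{t\in\R}\sum_iz_i(v_i-t)^2.
\end{equation}
In particular, $\|\rhob\|_\A\le1/2$. If two logit vectors differ by at most $\xi$ in every coordinate, then the corresponding quantities satisfy
\begin{equation}\label{eq:stab}
z_i'\le e^{2\xi}z_i,\qquad \A'\preceq e^{2\xi}\A,\qquad|\mu'-\mu|\le\xi.
\end{equation}
The first bound is immediate and the second follows from \eqref{eq:var}. For the third, the derivative of $\mu$ in a logit direction $\vb$ is $\rhob^T\A\vb$, which has absolute value at most $\|\vb\|_\infty$.

\subsection{Geometry of near-optimal actions}\label{sec:geom}

In this subsection $\Dc$ is convex, and a parameter $\thetab$ is fixed and omitted from the notation. We also fix a level $\tau\in[\max_{\Dc}\mu,1]$ such that at most $m$ outcomes have $\rho_i>\tau$. Define
\[
z_i^+=(\rho_i-\tau)_+z_i,\qquad z_i^-=(\tau-\rho_i)_+z_i,\qquad Z^\pm=\sum_iz_i^\pm,
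\]
so that $Z^-(\x)-Z^+(\x)=\tau-\mu(\x)\ge0$. When $Z^+>0$, let $\p=\z^+/Z^+$ and $\q=\z^-/Z^-$. These probability vectors record which outcomes account for the gains and the losses relative to $\tau$. The following observation drives the upper bound.

\begin{lemma}[Contraction]\label{lem:con}
If $Z^+\ge(1-1/k)Z^->0$ at both $\x\in\Dc$ and $\x'\in\Dc$, then
\[
\big\|\sqrt{\q(\x)}-\sqrt{\q(\x')}\big\|^2\le\big\|\sqrt{\p(\x)}-\sqrt{\p(\x')}\big\|^2+2/k.
\]
\end{lemma}
\begin{proof}
Primes denote values at $\x'$. At the midpoint of $\x$ and $\x'$, outcome $i$ has probability proportional to $\sqrt{z_iz_i'}$. The midpoint lies in $\Dc$, so $\sum_i(\rho_i-\tau)\sqrt{z_iz_i'}\le0$. Equivalently,
\[
\sqrt{Z^+(\x)Z^+(\x')}\,\langle\sqrt\p,\sqrt{\p'}\rangle\le\sqrt{Z^-(\x)Z^-(\x')}\,\langle\sqrt\q,\sqrt{\q'}\rangle.
\]
Hence $\langle\sqrt\q,\sqrt{\q'}\rangle\ge\langle\sqrt\p,\sqrt{\p'}\rangle-1/k$. The claim follows because all four vectors have unit norm.
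\end{proof}

The vector $\sqrt\p$ lies on a sphere of dimension $m-1$. Thus $\sqrt\q$, despite its many coordinates, stays close to a Lipschitz image of a subset of that sphere. This limits the number of outcomes that can become likely at one action or another.

\begin{lemma}[Effective number of outcomes]\label{lem:env}
If $Z^+\ge(1-1/k)Z^->0$ on a nonempty finite set $\Xc\subset\Dc$, then $\sum_i\max_{\x\in\Xc}\big(p_i(\x)+q_i(\x)\big)\le C\Lambda$.
\end{lemma}

Next we convert this into a statement about experimental design. The gradient of the revenue and the Fisher information of an action are
\[
\phib(\x)=\A(\x)\rhob\otimes\x,\qquad \J(\x)=\A(\x)\otimes\x\x^T.
\]
For a distribution $\pi$ on a finite set $\Ac\subset\Dc$ and for $\lambda>0$, let $\Hb_\pi=\lambda I+\sum_\x\pi(\x)\J(\x)$ and
\begin{equation}\label{eq:design}
\gamma(\pi)=\max_{\x\in\Ac}\Big\{\|\phib(\x)\|^2_{\Hb_\pi^{-1}}+\tfrac1k\tr\big(\Hb_\pi^{-1}\J(\x)\big)\Big\}.
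\end{equation}

\begin{lemma}[Design]\label{lem:design}
If $\mu\ge\tau-k^{-2}$ on $\Ac$, then $\min_\pi\gamma(\pi)\le C\Lambda d$ for every $\lambda>0$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:uplem}. By Carath\'eodory's theorem applied to $\Hb_\pi$, some minimizer of \eqref{eq:design} is supported on at most $(kd)^2$ actions. We always use such a minimizer.

\subsection{Estimating the revenue}\label{sec:est}

Fix $\delta\in(0,1)$, and put $\iota=\log(2KdST/\delta)$ and $\xi=1/(12k^2\sqrt d)$.

{\bf Warm-up.} Choose at most $d$ actions $\bb_j$ such that every action is a linear combination of them with coefficients in $[-1,1]$. A basis of maximal volume has this property \citep{awerbuch}. Play each $\bb_j/S\in\Dc$ for $\lceil Ck(Sd/\xi)^2\iota\rceil$ rounds, and let $\hat z_{ij}$ be the observed frequency of outcome $i$. Define
\[
\Theta_0=\big\{\thetab\in\Theta:\ |\log z_i(\bb_j/S,\thetab)-\log\hat z_{ij}|\le\xi/(4Sd)\ \text{ for all }i,j\big\}.
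\]
At $\bb_j/S$ every outcome has probability at least $e^{-2}/k$. For a suitable $C$, the multiplicative Chernoff bound therefore gives $\thetab_*\in\Theta_0$ with probability at least $1-\delta/2$. Since the logit of $i$ equals $\log z_i-\log z_0$, we have
\begin{equation}\label{eq:warm}
|(\bar\thetab_i-\bar\thetab_i')^T\x|\le\xi\qquad\text{for all }\thetab,\thetab'\in\Theta_0,\ \x\in\Dc\text{ and }i.
\end{equation}
Fix any $\thetab^\circ\in\Theta_0$; if there is none, play arbitrarily. From now on $\A(\x)$, $\phib(\x)$ and $\J(\x)$ are evaluated at $\thetab^\circ$.

{\bf One batch.} Given $\Ac$ and $n\ge(kd)^2$, let $\pi$ minimize \eqref{eq:design} with $\lambda=1/(nS^2)$, and let $\gamma$ be the minimum. A batch plays each $\x\in\Ac$ exactly $\lceil n\pi(\x)\rceil$ times, so it lasts between $n$ and $2n$ rounds. With sums over these rounds, define
\[
\Hb=S^{-2}I+\sum_s\J(\x_s),\qquad \rb(\thetab)=\sum_s\big(\mathbf e_{y_s}-\z(\x_s,\thetab)\big)\otimes\x_s-S^{-2}\thetab.
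\]
Let $\hat\thetab$ minimize $\|\rb(\thetab)\|_{\Hb^{-1}}$ over $\Theta_0$. Our estimate of the revenue is
\begin{equation}\label{eq:est}
\hat\mu(\x)=\mu(\x,\hat\thetab)+\phib(\x)^T\Hb^{-1}\rb(\hat\thetab).
\end{equation}

\begin{lemma}[Error bound]\label{lem:est}
Suppose that $\thetab_*\in\Theta_0$. For each $\x\in\Ac$, conditionally on the history before the batch, $|\hat\mu(\x)-\mu(\x,\thetab_*)|\le5\sqrt{\gamma/n}$ with probability at least $4/5$.
\end{lemma}

The proof is in Appendix \ref{app:uplem}. Let $\Nc\subset\Dc$ be a $1/(4k^2ST)$-net of $\Dc$ with at most $(1+8k^2ST)^d$ points, and let $Q$ be the least odd integer above $6\log(2T|\Nc|/\delta)$. Algorithm \ref{alg} puts the pieces together.

\begin{algorithm}[t]
\DontPrintSemicolon
Run the warm-up to obtain $\Theta_0$ and $\thetab^\circ$.\;
Set $\Ac_1=\{\x\in\Nc:\mu(\x,\thetab^\circ)\ge\max_{\Dc}\mu(\cdot,\thetab^\circ)-1/(2k^2)\}$.\;
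\For{$\ell=1,2,\dots$, until $T$ rounds have been played}{
Run $Q$ batches on $\Ac_\ell$ with $n=n_\ell=2^\ell(kd)^2$, and let $\gamma_\ell$ be their design value.\;
Let $\hat\mu_\ell(\x)$ be the median of the $Q$ estimates \eqref{eq:est}.\;
Set $\Ac_{\ell+1}=\{\x\in\Ac_\ell:\hat\mu_\ell(\x)\ge\max_{\Ac_\ell}\hat\mu_\ell-10\sqrt{\gamma_\ell/n_\ell}\}$.\;}
\caption{MNL-Elimination}\label{alg}
\end{algorithm}

\subsection{Regret bound of MNL-Elimination}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{as:b}--\ref{as:m}, with probability at least $1-\delta$, Algorithm \ref{alg} satisfies
\[
R_T\le C\,d\sqrt{\Lambda T\iota}+C\,K^5d^4S^2\iota.
\]
\end{theorem}

The proof is completed in Appendix \ref{app:up}. The algorithm does not use $m$, so the bound holds with the value of $m$ of the true instance. The leading term depends on $S$ only through $\iota$. Under the normalization $\|\rhob\|\le R$ of \citet{amani}, the bound is multiplied by $\|\rhob\|_\infty\le R$.

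\section{A Matching Lower Bound}\label{sec:lower}

Lemma \ref{lem:con} suggests where to look for hard instances. One can place about $K$ points on a sphere of dimension $m-1$ at mutual distance $K^{-1/(m-1)}$. The lemma then leaves room for $K$ optimal actions, each with a private unprofitable outcome of probability $\eta\approx K^{-2/(m-1)}$. If one of these outcomes is made slightly rarer, its action becomes the best, and finding it should cost regret $\sqrt{K\eta T}$. We show that such instances exist, and then add the factor $d$. The proofs are in Appendix \ref{app:low}.

\subsection{Many optimal actions on the unit ball}

Call an instance $(\Dc_0,\thetab,\rhob)$ \emph{$(M,\eta)$-marked} if its optimal value satisfies $\mu_*\ge1/2$ and there is a set $\Qc\subset[K]$ of $M$ outcomes with zero revenue, the \emph{markers}, such that:
\begin{itemize}
\item[(M1)] for each $a\in\Qc$ there is an optimal action $\x_a$ with $z_a(\x_a)\ge\eta$ and with first coordinate at least $1/2$;
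\item[(M2)] $\sum_{a\in\Qc}z_a(\x)\le4\eta$ for every action with $\mu(\x)\ge\mu_*-\eta$.
\end{itemize}

\begin{lemma}[Construction]\label{lem:build}
Let $m\ge2$, $n\ge1$, $d_0\ge2m+1$ and $K\ge(n+1)^{m-1}+m(n+4)+1$ be integers. Let $\rho_i=1$ for $i\in[m]$ and $\rho_i=0$ otherwise. Then the unit ball of $\R^{d_0}$ carries an $(M,\eta)$-marked instance with
\[
M\ge(n+1)^{m-1}/m,\qquad\eta\ge c_mn^{-2},\qquad\|\thetab\|\le C_mn^3\sqrt K\log K.
\]
\end{lemma}

The construction uses two kinds of unprofitable outcomes. Steep ones act as walls and confine the good actions to small neighborhoods of $M$ grid points. Each neighborhood then receives its own marker. A fixed-point argument tunes the markers so that all $M$ local maxima are exactly equal, which lets $\thetab$ be chosen independently of $T$.

\subsection{From markers to regret}

To gain the factor $d$, we append a vector $\w\in\R^r$ to the action and add an unknown linear function of $\w$ to the logit of each marker. The agent must then decide which of $M$ linear bandits has the largest optimal value. If $\w$ ranges over a ball, these values can be estimated too cheaply \citep{maiti}. We use the convex hull of a random code instead. Let $\Sigma=\{\pm r^{-1/2}\}^r$, and let $\sig^{(j)}$ be $\sig$ with coordinate $j$ negated.

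\begin{lemma}[A code that looks uniform]\label{lem:code}
There are absolute constants $c_0\le1/2$ and $r_0\ge2$ such that the following holds for each $r\ge r_0$. There are distributions $\nu_0,\nu_1$ on $\Sigma$, the second with support $\Cc$, such that $|\sig^T\w|\le1/100$ for all $\sig$ in the support of $\nu_0$ and all $\w\in\Cc$. Moreover,
\[
\TV\big(\E_{\nu_0}P_{\sig},\,\E_{\nu_1}P_{\sig}\big)\le1/4
\]
for every family $(P_{\sig})_{\sig\in\Sigma}$ of distributions with positive densities that satisfies:
\begin{itemize}
\item[(i)] for each observation, the log-density is uniformly within $c_0$ of a polynomial of degree at most two in $\sig$;
\item[(ii)] $\sum_{j=1}^r\KL(P_{\sig}\|P_{\sig^{(j)}})\le c_0r$ for every $\sig$.
\end{itemize}
\end{lemma}

A single code works for all such families, so the agent gains nothing from knowing it.

\begin{lemma}[Reduction]\label{lem:red}
Let $(\Dc_0,\thetab,\rhob)$ be $(M,\eta)$-marked with $M\ge400$. Either let $r=1$ and $\Dc=\Dc_0$, or let $r\ge r_0$ and $\Dc=2^{-1/2}\big(\Dc_0\times\mathrm{conv}(\Cc\cup\{\mathbf 0\})\big)$. If $T\ge r^6M/\eta^3$, then for every algorithm on $(\Dc,\rhob)$ there is a parameter $\thetab_*$ with $\|\thetab_*\|\le\sqrt2(\|\thetab\|+\sqrt M)$ and $\E R_T\ge c\,r\sqrt{M\eta T}$.
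\end{lemma}

\subsection{The minimax regret}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $m\ge2$, and let $\rho_i=1$ for $i\in[m]$ and $\rho_i=0$ otherwise. Let $d\ge2m+1$, $K\ge C_m$, $S\ge K^2$ and $T\ge d^6K^4$. There is a decision set $\Dc\subset\R^d$ satisfying Assumptions \ref{as:b} and \ref{as:c} on which every algorithm has
\[
\sup_{\thetab_*\in\Theta}\E R_T\ge c_m\,d\,K^{\left(\frac12-\frac1{m-1}\right)_+}\sqrt T.
\]
On the unit ball of $\R^d$, the same bound holds without the factor $d$.
\end{theorem}

Let $\mathfrak R_T$ be the minimax expected regret under Assumptions \ref{as:b}--\ref{as:m}, for the worst known pair $(\Dc,\rhob)$. Taking $\delta=1/T$ in Theorem \ref{thm:upper} gives our main conclusion.

\begin{corollary}[Minimax regret]
For $m\ge4$, $d\ge2m+1$, $K\ge C_m$, $S\ge K^2$ and $T\ge(KdS)^{11}$,
\[
c_m\,d\,K^{\frac12-\frac1{m-1}}\sqrt T\ \le\ \mathfrak R_T\ \le\ C\,d\,K^{\frac12-\frac1{m-1}}\sqrt{T\log T}.
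\]
\end{corollary}

The model has $Kd$ parameters whatever the value of $m$, so a parameter count cannot predict this rate. The growth in $K$ does not come from the revenues either, since $\|\rhob\|=\sqrt m$ in Theorem \ref{thm:lower}. Nor is it a transient cost of the kind caused by $\kappa$, since the lower bound persists as $T\to\infty$ with $\Dc$ and $S$ fixed.

\begin{remark}
\citet{meisami} shows that estimating the optimal value of a linear bandit within $\varepsilon$, under standard Gaussian noise, takes $\Theta(d^2/(\varepsilon^2\log d))$ samples on the cube and $O(d^2/\varepsilon^2)$ on any set. That paper leaves open whether some set is harder than the cube. Lemma \ref{lem:code} shows that one is. Take $r=d$ large, the actions $\Cc\cup\{\mathbf e_1,\dots,\mathbf e_d\}$, and the parameter $3\varepsilon\sig$. The optimal value is $3\varepsilon$ under $\nu_1$ and at most $0.03\varepsilon$ under $\nu_0$. The log-likelihood of $T$ adaptive samples is quadratic in $\sig$, and the sum in (ii) is at most $18\varepsilon^2T/d$. Success with probability $2/3$ thus requires $T>c_0d^2/(18\varepsilon^2)$.
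\end{remark}

\section{Discussion on Convexity and $\kappa$}\label{sec:disc}

{\bf Star-shaped sets are not enough.} Let $\mathbf y_1,\dots,\mathbf y_{K-1}$ be equally spaced on the unit circle, and let $\Dc_0$ be the union of the segments from the origin to the points $\x_a=(1,\mathbf y_a)/\sqrt2$. There are linear logits for which, at the action $s\x_a$, a single outcome of revenue $1$ has weight $3^s$ and marker $b$ has weight $\exp(-\lambda s(1-\mathbf y_a^T\mathbf y_b))$. Choose $\lambda$ so that the markers have total weight at most $2$ when $s=1$. The revenue increases with $s$, so by symmetry every $\x_a$ is optimal. With $\eta=z_a(\x_a)\ge1/6$ we have $\mu_*=3\eta$ and $1-\mu_*\le3\eta$, so the instance is $(K-1,\eta)$-marked. For large $K$ and $T$, Lemma \ref{lem:red} gives regret $\Omega(d\sqrt{KT})$ although $m=1$.

{\bf The origin matters only for the warm-up.} Suppose that $\Dc$ is convex but does not contain the origin. \citet{amani} define $1/\kappa$ as the infimum over $\Dc\times\Theta$ of the least eigenvalue of the block of $\A$ indexed by $[K]$. Testing this block against the basis vectors and the all-ones vector shows that every outcome has probability at least $1/\kappa$. We can then play each $\bb_j$ itself for $\lceil C\kappa(d/\xi)^2\iota\rceil$ rounds and use the tolerance $\xi/(4d)$ in $\Theta_0$. Theorem \ref{thm:upper} holds with the same leading term and with second term $C\kappa K^4d^4\iota$.

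\section{Conclusion}

On convex decision sets, the optimal exponent of $K$ in the regret of MNL regression bandits is $0$ for up to three profitable outcomes and $\frac12-\frac1{m-1}$ for $m\ge4$. Our lower bound uses $d\ge2m+1$ and $S\ge K^2$; we have not determined the rate for smaller values, or the joint dependence on $d$ and $K$ on the ball itself. The algorithm works on an exponentially large net, and its additive term has not been optimized. It would be interesting to know whether a UCB rule can attain the same exponents.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi} Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.
\bibitem[Abeille et al.(2021)]{abeille} Abeille, M., Faury, L., and Calauz\`enes, C. (2021). Instance-wise minimax-optimal algorithms for logistic bandits. \emph{AISTATS}.
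\bibitem[Amani and Thrampoulidis(2021)]{amani} Amani, S. and Thrampoulidis, C. (2021). UCB-based algorithms for multinomial logistic regression bandits. arXiv:2103.11489.
\bibitem[Auer et al.(2002)]{auer} Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch} Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74.
\bibitem[Boudart et al.(2025)]{boudart} Boudart, P., Gaillard, P., and Rudi, A. (2025). Enjoying non-linearity in multinomial logistic bandits: A minimax-optimal algorithm. arXiv:2507.05306.
\bibitem[Cesa-Bianchi and Lugosi(2001)]{cesa} Cesa-Bianchi, N. and Lugosi, G. (2001). Worst-case bounds for the logarithmic loss of predictors. \emph{Machine Learning}, 43.
\bibitem[Dani et al.(2008)]{dani} Dani, V., Hayes, T., and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. \emph{COLT}.
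\bibitem[Dudley(1974)]{dudley} Dudley, R. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10.
\bibitem[Faury et al.(2020)]{faury} Faury, L., Abeille, M., Calauz\`enes, C., and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. \emph{ICML}.
\bibitem[Filippi et al.(2010)]{filippi} Filippi, S., Capp\'e, O., Garivier, A., and Szepesv\'ari, C. (2010). Parametric bandits: The generalized linear case. \emph{NeurIPS}.
\bibitem[Han and Verd\'u(1993)]{han} Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inf. Theory}, 39.
\bibitem[He et al.(2026)]{he} He, L., Zhang, Y.-J., Yang, S., and Zhang, L. (2026). Efficient multinomial logistic bandit via frequent directions. arXiv:2606.11968.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore} Lattimore, T. and Szepesv\'ari, C. (2020). \emph{Bandit Algorithms}. Cambridge University Press.
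\bibitem[Lee et al.(2024)]{lee} Lee, J., Yun, S.-Y., and Jun, K.-S. (2024). Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion. \emph{AISTATS}. arXiv:2310.18554.
\bibitem[Maiti et al.(2026)]{maiti} Maiti, A., Xu, Y., and Jamieson, K. (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
\bibitem[Meisami(2026)]{meisami} Meisami, A. (2026). Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476.
\bibitem[Shtarkov(1987)]{shtarkov} Shtarkov, Y. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.}, 23.
\bibitem[Zhang and Sugiyama(2023)]{zhang} Zhang, Y.-J. and Sugiyama, M. (2023). Online (multinomial) logistic bandit: Improved regret and constant computation cost. \emph{NeurIPS}.
\end{thebibliography}

\appendix

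\section{Proof of Theorem \ref{thm:upper}}

\subsection{Necessary lemmas}\label{app:uplem}

\begin{proof}[Proof of Lemma \ref{lem:env}]
We may assume $m\ge3$. Give $\Xc$ the pseudometric $\|\sqrt{\p(\x)}-\sqrt{\p(\x')}\|$, and let $g$ be either $\sqrt\p$ or $\sqrt\q$. By Lemma \ref{lem:con}, points at distance at most $r$ have images under $g$ at distance at most $r+\sqrt{2/k}$.

Put $r_\ell=2^{1-\ell}$, and let $\Xc_\ell$ be a maximal subset of $\Xc$ with all mutual distances greater than $r_\ell$. Then $\Xc_0$ is a single point $\x_0$. For $\ell\ge1$, comparing the volumes of disjoint balls of radius $r_\ell/2$ with that of the spherical shell in $\R^m$ that contains them gives
\[
|\Xc_\ell|\le2m(1+2/r_\ell)^{m-1}\le(12/r_\ell)^{m-1}=:N_\ell.
\]
Let $L$ be the largest $\ell\ge1$ with $N_\ell\le k$, or $0$ if there is none. Then $r_L\le24k^{-1/(m-1)}$. For $\ell\ge1$, give each $\x\in\Xc_\ell$ a parent $\x^\uparrow\in\Xc_{\ell-1}$ within distance $r_{\ell-1}$. Every point of $\Xc$ is within $r_L$ of $\Xc_L$. Following parents, we obtain for each coordinate $i$
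\[
\max_{\Xc}g_i\le g_i(\x_0)+\sum_{\ell=1}^L\max_{\x\in\Xc_\ell}|g_i(\x)-g_i(\x^\uparrow)|+r_L+\sqrt{2/k}.
\]
Take Euclidean norms over the $k$ coordinates, and bound each squared maximum over $\Xc_\ell$ by the sum of the squares. This gives
\[
\Big(\sum_i\max_\Xc g_i^2\Big)^{1/2}\le1+\sum_{\ell=1}^L\sqrt{N_\ell}\big(r_{\ell-1}+\sqrt{2/k}\big)+24k^{\frac12-\frac1{m-1}}+\sqrt2.
\]
Here $\sum_{\ell\le L}\sqrt{N_\ell/k}\le2$ and $\sqrt{N_\ell}\,r_{\ell-1}=24N_\ell^{1/2-1/(m-1)}$. For $m\ge4$ the latter terms grow by a factor of at least $\sqrt2$ with each $\ell$, so they sum to at most $Ck^{1/2-1/(m-1)}$. For $m=3$ they are constant and $L\le\log_2k$. In both cases the right-hand side is at most $C\sqrt\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:design}]
The expression in braces in \eqref{eq:design} is continuous and convex in $\pi$. By the minimax theorem, it suffices to bound its average over $\x\sim\pi$ for every $\pi$. Since $\sum_\x\pi(\x)\tr(\Hb_\pi^{-1}\J(\x))\le kd$, the second term has average at most $d$.

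If $Z^-(\x)<1/k$, then \eqref{eq:var} gives $\|\rhob\|_\A^2\le Z^++Z^-\le2/k$. By the Cauchy--Schwarz inequality, $\phib\phib^T\preceq(2/k)\J$. Such actions therefore contribute at most $2d$ to the average of the first term.

Let $\Xc$ be the set of remaining actions, which we may assume nonempty. Since $Z^--Z^+\le k^{-2}\le Z^-/k$ on $\Xc$, Lemma \ref{lem:env} applies. On $\Xc$ define $w_i=z_i^++z_i^-+k^{-2}z_i$ and $W=\sum_iw_i\in[1/k,2]$. Because $(\A\rhob)_i=(\rho_i-\mu)z_i$, we have
\begin{equation}\label{eq:w}
|(\A\rhob)_i|\le w_i\le2z_i,\qquad\sum_i\max_\Xc\frac{w_i}W\le\sum_i\max_\Xc\Big(p_i+q_i+\frac1k\Big)\le C\Lambda.
\end{equation}
With sums over $\x\in\Xc$, set
\[
\D=\lambda I+\sum\pi(\x)\diag(\w)\otimes\x\x^T,\quad\Pb=\sum\pi(\x)\frac{\w\w^T}W\otimes\x\x^T,\quad\Phib=\sum\pi(\x)\phib\phib^T.
\]
It remains to bound $\tr(\Hb_\pi^{-1}\Phib)$. The quadratic form of $\diag(\w)-\w\w^T/W$ is $\min_t\sum_iw_i(v_i-t)^2$. By \eqref{eq:var} and \eqref{eq:w}, it is at most $2\vb^T\A\vb$. It is also at least $(\vb^T\A\rhob)^2/W$, by the Cauchy--Schwarz inequality and because the entries of $\A\rhob$ sum to zero. Thus
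\[
0\prec\D-\Pb\preceq2\Hb_\pi,\qquad\Phib\preceq2(\D-\Pb).
\]
The matrix $\D$ is block diagonal, with blocks $\D_i=\lambda I+\sum\pi(\x)w_i\x\x^T$. Hence
\[
\tr(\D^{-1}\Pb)=\sum_i\sum_\x\pi(\x)\frac{w_i^2}W\|\x\|^2_{\D_i^{-1}}\le d\sum_i\max_\Xc\frac{w_i}W\le C\Lambda d.
\]
Since $(\A\rhob)_i^2\le2w_i^2/W$, the same expansion gives $\tr(\D^{-1}\Phib)\le2\tr(\D^{-1}\Pb)$. Now take a $\D$-orthonormal basis $(\vb_j)$ with $\Pb\vb_j=t_j\D\vb_j$, where $0\le t_j<1$. Then $\vb_j^T\Phib\vb_j\le2(1-t_j)$, and so
\[
\tfrac12\tr(\Hb_\pi^{-1}\Phib)\le\sum_j\frac{\vb_j^T\Phib\vb_j}{1-t_j}\le\sum_j\big(\vb_j^T\Phib\vb_j+2t_j\big)=\tr(\D^{-1}\Phib)+2\tr(\D^{-1}\Pb)\le C\Lambda d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Let $\h=\hat\thetab-\thetab_*$ and $\rb_*=\rb(\thetab_*)$. Following Lemmas 2 and 3 of \citet{amani}, put
\[
\B(\x)=\int_0^1\A(\x,\thetab_*+t\h)\,dt,\qquad\G=S^{-2}I+\sum_s\B(\x_s)\otimes\x_s\x_s^T.
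\]
The fundamental theorem of calculus gives $\z(\x,\hat\thetab)-\z(\x,\thetab_*)=(\B(\x)\otimes\x^T)\h$ and $\rb_*-\rb(\hat\thetab)=\G\h$. By \eqref{eq:warm}, all logits along the segment are within $\xi$ of those of $\thetab^\circ$. So \eqref{eq:stab} yields
\begin{equation}\label{eq:close}
-3\xi\A(\x)\preceq\B(\x)-\A(\x)\preceq3\xi\A(\x),\qquad-3\xi\Hb\preceq\G-\Hb\preceq3\xi\Hb.
\end{equation}
By the definition of $\hat\thetab$, we have $(1-3\xi)\|\h\|_\Hb\le\|\G\h\|_{\Hb^{-1}}\le2\|\rb_*\|_{\Hb^{-1}}$. Hence $\|\h\|_\Hb\le3\|\rb_*\|_{\Hb^{-1}}$. Omitting the argument $\x$ on the right, we can write
\[
\hat\mu(\x)-\mu(\x,\thetab_*)=\phib^T\Hb^{-1}\rb_*+\rhob^T\big((\B-\A)\otimes\x^T\big)\h-\phib^T\Hb^{-1}(\G-\Hb)\h.
\]
Since $\Hb\succeq n\Hb_\pi$, we have $\|\phib\|^2_{\Hb^{-1}}\le\gamma/n$ and $\J\preceq(k\gamma/n)\Hb$. By \eqref{eq:close}, the last two terms together have absolute value at most
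\[
3\xi\big(\|\rhob\|_\A\|\h\|_\J+\|\phib\|_{\Hb^{-1}}\|\h\|_\Hb\big)\le11\xi\sqrt{k\gamma/n}\,\|\rb_*\|_{\Hb^{-1}}.
\]
The actions of a batch are fixed in advance, so its outcomes are independent and
\[
\E\,\rb_*\rb_*^T=\sum_s\A(\x_s,\thetab_*)\otimes\x_s\x_s^T+S^{-4}\thetab_*\thetab_*^T\preceq2\Hb.
\]
The root mean square error is thus at most $\sqrt{2\gamma/n}\,(1+11\xi k\sqrt d)\le\frac32\sqrt{2\gamma/n}$. Markov's inequality for the squared error finishes the proof.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:upper}}\label{app:up}

Condition on a warm-up with $\thetab_*\in\Theta_0$. Let $\mu^\circ=\max_\Dc\mu(\cdot,\thetab^\circ)$ and $\tau=\max(\mu^\circ,\mu_*)$. At most $m$ revenues exceed $\tau$. By \eqref{eq:stab} and \eqref{eq:warm} we have $|\mu^\circ-\mu_*|\le\xi$, so $\mu(\cdot,\thetab^\circ)\ge\tau-k^{-2}$ on $\Ac_1$. Lemma \ref{lem:design}, applied to $\thetab^\circ$, gives $\gamma_\ell\le C\Lambda d$ for all $\ell$.

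Let $\x^\dagger$ be the best point of $\Nc$ under $\thetab_*$. By \eqref{eq:stab}, $\mu(\x^\dagger,\thetab_*)\ge\mu_*-1/(4k^2T)$. Hence $\mu(\x^\dagger,\thetab^\circ)\ge\mu^\circ-1/(4k^2)-2\xi$, and $\x^\dagger\in\Ac_1$.

By Lemma \ref{lem:est} and Hoeffding's inequality, a given median $\hat\mu_\ell(\x)$ has error above $5\sqrt{\gamma_\ell/n_\ell}$ with probability at most $e^{-Q/6}$. With probability at least $1-\delta/2$, this happens for no active action in any phase. In that case $\x^\dagger$ is never eliminated, and every action in $\Ac_{\ell+1}$ has revenue within $20\sqrt{\gamma_\ell/n_\ell}$ of that of $\x^\dagger$.

Relative to $\x^\dagger$, phase $\ell\ge2$ therefore costs at most $CQ\sqrt{\Lambda d\,n_\ell}$. It is started only if $Qn_{\ell-1}\le T$. These costs form a geometric series with sum at most $C\sqrt{Q\Lambda dT}$, and $Q\le Cd\iota$. The warm-up and the first phase last at most $CK^5d^4S^2\iota$ rounds, and the discretization costs at most $1$. \qed

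\section{Proof of Theorem \ref{thm:lower}}\label{app:low}

\subsection{Proof of Lemma \ref{lem:build}}

Let $\alpha>0$ be a sufficiently small constant that depends only on $m$. In this proof, the constants in $O(\cdot)$ depend only on $m$, and not on $\alpha$. Put
\[
\lambda=n^2/\alpha,\qquad\omega=\alpha^2/n^2,\qquad\zeta=\alpha\omega,\qquad\Gamma=2\zeta^{-1}\log(K/\zeta).
\]
On the grid $\{1,1+\frac1n,\dots,2\}^m$, the sum of the coordinates takes $mn+1$ values. Let $V\in[m,2m]$ be a most frequent value, and let $\Qc$ be the set of grid points with sum $V$. Then $M=|\Qc|$ lies between $(n+1)^{m-1}/m$ and $(n+1)^{m-1}$. We index the markers by $\Qc$.

Let $\varphi$ be the piecewise linear interpolant of $\log$ on $[1,2]$ with knots $1+j/n$, and let $t\mapsto\beta_jt+\beta_j'$, $j\in[n]$, be its pieces. Then $0<\beta_j\le1$. Since $\log''\le-1/4$ on $[1,2]$,
\begin{equation}\label{eq:chord}
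\log t-\varphi(t)\ge\frac{\mathrm{dist}(t,\text{knots})}{16n}.
\end{equation}

{\bf The outcomes.} Write an action as $\x=(s,\sqrt\zeta\,\mathbf u,\sqrt\zeta\,\vb,\dots)$ with $s\in[-1,1]$ and $\mathbf u,\vb\in\R^m$. Further coordinates are ignored. All the following logits are linear in $\x$.
\begin{itemize}
\item Paying outcome $i\in[m]$ has logit $s+u_i$. Let $G$ be the total weight of these outcomes.
\item For each of the $m(n+3)+1$ linear forms $f$ in the list
\[
s-v_i,\qquad v_i-2s,\qquad u_i-s\log2,\qquad u_i-\beta_jv_i-\beta_j's,\qquad\textstyle\sum_iv_i-Vs,
\]
there is a \emph{wall} outcome with logit $\Gamma(f-\zeta s)$. Any spare outcomes are copies of one wall. Let $W$ be the total weight of the walls.
\item Marker $a\in\Qc$ has logit $s\log(t_a\omega)+\lambda\sum_ia_i(u_i-s\log a_i)$, where $t_a\in[1,3]$ will be chosen later. Let $U$ be the total weight of the markers.
\end{itemize}
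Each block of the parameter has norm at most $C_mn^3\log K$, which gives the bound on $\|\thetab\|$. The revenue is $G/(G+1+W+U)$. This is the logistic function of $F+\log(eV)$, where
\[
F=\log\frac G{eV(1+W+U)}.
\]
Let $\Rc$ be the set of points of the ball where $G\ge e^{1-6\omega}V(1+W)$. It is compact and does not depend on $(t_a)$, and $F<-6\omega$ outside it.

{\bf Step 1: the points of $\Rc$ are close to the grid.} Let $\x\in\Rc$, and let $f_{\max}$ be the largest value of a form at $\x$. Then
\[
e^{\Gamma(f_{\max}-\zeta)}\le W\le G\le me^{s(1+\log2)+f_{\max}}\le me^{2+f_{\max}}.
\]
Since $\Gamma\zeta\ge6\log(1/\alpha)$, this forces $f_{\max}\le2\zeta$. Together with $G\ge me^{1-6\omega}$, the third inequality then gives $s>1/2$. Let $\bar\vb$ be the projection of $\vb/s$ onto $[1,2]^m$. Dividing the forms by $s$, we get $|\bar v_i-v_i/s|\le4\zeta$ and
\begin{equation}\label{eq:chain}
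e^{u_i/s-8\zeta}\le e^{\varphi(\bar v_i)}\le\bar v_i,\qquad\sum_i\bar v_i\le V+O(\zeta).
\end{equation}
In particular, $E:=\sum_ie^{u_i/s}\le V+O(\zeta)$. Concavity of $t\mapsto t^s$ gives $G\le m(eE/m)^s$, and so
\[
-6\omega\le\log\frac G{eV}\le s\log\frac EV-(1-s)\log\frac{eV}m.
\]
As $\log(eV/m)\ge1$, we conclude that
\begin{equation}\label{eq:tight}
\log\frac G{eV}\le O(\zeta),\qquad1-s=O(\omega),\qquad E=V+O(\omega).
\end{equation}
The estimate for $E$ shows that the two termwise inequalities in \eqref{eq:chain} have slack $O(\omega)$, and that $\sum_i\bar v_i=V+O(\omega)$. By \eqref{eq:chord}, $\bar\vb$ is within $O(n\omega)=O(\alpha^2/n)$ of a grid point $a$. Both $\sum_ia_i$ and $V$ are multiples of $1/n$, so they are equal, and $a\in\Qc$. Thus the compact sets
\[
\Rc_a=\{\x\in\Rc:\|\vb/s-a\|_\infty\le1/(3n)\},\qquad a\in\Qc,
\]
partition $\Rc$. On $\Rc_a$, the numbers $h_i=u_i/s-\log a_i$ satisfy
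\begin{equation}\label{eq:h}
h_i=O(n\omega),\qquad\sum_ia_ih_i=E-V+O(n^2\omega^2)=O(\omega).
\end{equation}

{\bf Step 2: only marker $a$ matters on $\Rc_a$.} On $\Rc_a$, marker $b$ has weight $(t_b\omega)^s\exp(\lambda s\Delta_b)$, where
\[
\Delta_b=-\sum_ib_i\log\frac{b_i}{a_i}+\sum_ia_ih_i+\sum_i(b_i-a_i)h_i.
\]
By \eqref{eq:tight} and $\omega\log(1/\omega)\le\sqrt\omega\le\alpha$, we have $(t_b\omega)^s=t_b\omega(1+O(\alpha))$. By \eqref{eq:h}, $\lambda\Delta_a=O(\alpha)$. Now let $b\ne a$. Since $a$ and $b$ lie in $[1,2]^m$ and have the same sum,
\[
\sum_ib_i\log\frac{b_i}{a_i}=\sum_i\Big(b_i\log\frac{b_i}{a_i}-b_i+a_i\Big)\ge\frac{\|a-b\|^2}4.
\]
Since $\|a-b\|\ge1/n$, the other two sums in $\Delta_b$ are $O(\alpha^2)\|a-b\|^2$. Hence $\lambda s\Delta_b\le-\|n(a-b)\|^2/(16\alpha)$. The vectors $n(a-b)$ are distinct nonzero integer vectors, so $\sum_{b\ne a}e^{\lambda s\Delta_b}=O(\alpha)$. We have shown that
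\begin{equation}\label{eq:marker}
\text{on }\Rc_a,\text{ both }U\text{ and the weight of marker }a\text{ equal }\omega(t_a+O(\alpha)).
\end{equation}

{\bf Step 3: making the maxima equal.} Let $F_a(t)=\max_{\Rc_a}F$. Consider the unit vector proportional to $(1,\sqrt\zeta\log a,\sqrt\zeta\,a,\mathbf 0)$. It has $s=1-O(\zeta)$ and $G=eV(1-O(\zeta))$. All the forms are nonpositive there, so $W\le Ke^{-\Gamma\zeta/2}=\zeta$. This vector therefore belongs to $\Rc_a$, and by \eqref{eq:marker} it has $F\ge-\omega(t_a+O(\alpha))$. Equations \eqref{eq:tight} and \eqref{eq:marker} give the matching upper bound on all of $\Rc_a$. Thus, uniformly in $t\in[1,3]^\Qc$,
\[
F_a(t)=-\omega(t_a+O(\alpha)).
\]
Each $F_a$ is continuous, so $t\mapsto(2+t_a+F_a(t)/\omega)_{a\in\Qc}$ is a continuous map of $[1,3]^\Qc$ into itself. By Brouwer's theorem it has a fixed point, which we take as $t$. Then $F_a=-2\omega$ and $t_a=2+O(\alpha)$ for all $a$. Every $\Rc_a$ now contains an optimal action $\x_a$, and $\mu_*\ge1/2$.

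{\bf Step 4: verifying (M1) and (M2).} Let $\eta=\omega/(1+eV)$. On $\Rc$, the definition of $\Rc$ and \eqref{eq:tight} give $G=eV(1+O(\omega))$ and $W=O(\omega)$. The total weight of all outcomes is therefore $(1+eV)(1+O(\omega))$. By \eqref{eq:marker}, both $z_a$ and $\sum_{b\in\Qc}z_b$ equal $(2+O(\alpha))\eta$ on $\Rc_a$. Since $s>1/2$ there, this proves (M1), and also (M2) on $\Rc$. Outside $\Rc$ we have $F<-6\omega$, and hence
\[
\mu_*-\mu\ge4\omega\frac{eV}{(1+eV)^2}(1-O(\omega))>\eta.
\]
So (M2) requires nothing there. \qed

\subsection{Proof of Lemma \ref{lem:code}}

Let $\nu$ be uniform on $\Sigma$, let $\beta=1/100$, and put $N=\lceil e^{\beta^2r/4}\rceil$ and $L=N^{1/4}$. Terms $o(1)$ refer to $r\to\infty$ and do not depend on the family $(P_{\sig})$.

Polynomials of degree at most two on $\Sigma$ form a space of dimension at most $r^2$. Their positivity sets have VC dimension at most $r^2$, so by Sauer's lemma there are at most $(2^r+1)^{r^2}\le e^{r^3}$ of them. By Hoeffding's inequality and a union bound, there are $N$ points of $\Sigma$ whose empirical distribution $\nu_1$ agrees with $\nu$ to within $r^{3/2}N^{-1/2}$ on every such set. Let $\Cc$ be its support.

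Let $\nu_0$ be $\nu$ conditioned on the event that $|\sig^T\w|\le\beta$ for all $\w\in\Cc$. Hoeffding's inequality gives $\TV(\nu_0,\nu)\le2Ne^{-\beta^2r/2}=o(1)$. It therefore suffices to compare $\E_{\nu_1}P_{\sig}$ with $\bar P=\E_\nu P_{\sig}$.

Write $f(\sig,y)=(dP_{\sig}/d\bar P)(y)$, so that $\E_\nu f=1$. Fix $y$. By (i), $f$ is within a factor $e^{c_0}$ of a function $\tilde f$ that is the exponential of a quadratic in $\sig$. Since $\min(\tilde f,L)=\int_0^L\mathbf 1\{\tilde f>t\}\,dt$, the choice of $\nu_1$ gives
\[
\E_{\nu_1}f\ge e^{-c_0}\E_{\nu_1}\min(\tilde f,L)\ge e^{-2c_0}\E_\nu\min(f,L)-Lr^{3/2}N^{-1/2}.
\]
The last term is $o(1)$, and the right-hand side is at most $1$. Let $\mathbb P$ be the joint law of $\sig\sim\nu$ and $y\sim P_{\sig}$. Since $\E_{\bar P}\E_\nu\min(f,L)\ge\mathbb P(f\le L)$, we obtain
\[
\TV(\E_{\nu_1}P_{\sig},\bar P)=\E_{\bar P}(1-\E_{\nu_1}f)_+\le2c_0+\mathbb P(f>L)+o(1).
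\]
Under $\mathbb P$, the mean of $\log f$ is the mutual information $I(\sig;y)$. Independence of the coordinates of $\sig$, convexity of relative entropy, and (ii) give
\[
I(\sig;y)\le\sum_jI(\sigma_j;y\mid\sig_{-j})\le\E_\nu\sum_j\KL(P_{\sig}\|P_{\sig^{(j)}})\le c_0r.
\]
The negative part of $\log f$ has mean at most $1$, because $t\log(1/t)\le1$. Markov's inequality now yields $\mathbb P(f>L)\le(c_0r+1)/\log L\le16c_0/\beta^2+o(1)$. Taking $c_0$ small and $r_0$ large completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:red}}

The symbols $z_a(\x)$, $\mu(\x)$ and $\mu_*$ refer to the marked instance throughout. If $r\ge r_0$, write an action as $2^{-1/2}(\x,\w)$ and take $\nu_0,\nu_1$ from Lemma \ref{lem:code}. If $r=1$, let $\w$ be the first coordinate of the action $\x$, and let $\nu_0,\nu_1$ be the point masses at $0$ and $1$. Put
\[
B=20\eta T/M,\qquad\varepsilon=\tfrac r2\sqrt{c_0/B}.
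\]
The assumption on $T$ gives $\varepsilon\le\eta/(8r^2)$. Given vectors $(\sig_a)_{a\in\Qc}$ of norm at most one, define $\thetab_*$ by adding $-\varepsilon\sig_a^T\w$ to the logit of each marker $a$. This parameter satisfies the stated norm bound. We show that some choice of these vectors has
\[
\E R_T\ge\eta\varepsilon T/32=\tfrac r{32}\sqrt{c_0M\eta T/80}.
\]

{\bf Step 1: a neglected marker.} Call an action \emph{poor} if $\mu(\x)<\mu_*-\eta$. By \eqref{eq:stab}, a poor action has regret at least $\eta-2\varepsilon\ge\eta/2$ in every perturbed instance. If in some perturbed instance the expected number of poor rounds exceeds $\eta T$, we are done. Otherwise, let $N_a=\sum_{t\le T}z_a(\x_t)$. By (M2), $\sum_a\E N_a\le5\eta T$ in every perturbed instance.

Draw all the $\sig_b$ independently from $\nu_0$. Some marker $a$ then has $\E N_a\le B/4$. We can fix the vectors $\sig_b$, $b\ne a$, in the support of $\nu_0$ so that this remains true. Thus $N_a>B$ has probability at most $1/4$ when $\sig_a\sim\nu_0$.

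{\bf Step 2: the agent does not notice a change.} Fix the internal randomness of the algorithm, and record the outcomes of those rounds $t\le T$ for which $\sum_{s\le t}z_a(\x_s)\le B$. The record determines whether $N_a>B$. Let $P_{\sig}$ be its law when $\sig_a=\sig$. The finite set of possible records does not depend on $\sig$. Up to a term free of $\sig$, the log-likelihood of a record is
\[
\sum_t\big(h_t\mathbf 1\{y_t=a\}-\chi_t(h_t)\big),\qquad h_t=-\varepsilon\sig^T\w_t,\qquad\chi_t(h)=\log(1-q_t+q_te^h),
\]
where $q_t$ is the probability of outcome $a$ at round $t$ when $\sig_a=\mathbf 0$. The derivative $\chi_t'(h)$ is the probability of $a$ after its logit is shifted by $h$. For $|h|\le\varepsilon$, \eqref{eq:stab} therefore gives $|\chi_t'''|\le\chi_t''\le\chi_t'\le2z_a(\x_t)$.

By Taylor's theorem, the log-likelihood is within $B\varepsilon^3/3=c_0r^2\varepsilon/12\le c_0$ of a quadratic in $\sig$. Also, the relative entropy of one round between the shifts $h$ and $h'$ is a Bregman divergence of $\chi_t$, so it is at most $z_a(\x_t)(h-h')^2$. For $r\ge r_0$, the chain rule gives
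\[
\sum_j\KL(P_{\sig}\|P_{\sig^{(j)}})\le\E\sum_tz_a(\x_t)\frac{4\varepsilon^2\|\w_t\|^2}r\le\frac{4\varepsilon^2B}r=c_0r,
\]
where $t$ ranges over the recorded rounds. So Lemma \ref{lem:code} applies. For $r=1$ we have $\KL(P_0\|P_1)\le\varepsilon^2B=c_0/4$, and we use Pinsker's inequality. In both cases the laws of the record under $\nu_0$ and $\nu_1$ are within $1/4$ in total variation. Averaging over the internal randomness, we find that $N_a\le B$ with probability at least $1/2$ when $\sig_a\sim\nu_1$.

{\bf Step 3: the regret.} Let $\sig_a$ be in the support of $\nu_1$. Markers pay nothing, so the perturbed revenue is
\[
\frac{\mu(\x)}{1-Y},\qquad Y=\sum_{b\in\Qc}z_b(\x)\big(1-e^{-\varepsilon\sig_b^T\w}\big).
\]
For an action that is not poor, (M2) bounds the terms with $b\ne a$ by $4\eta(e^{\varepsilon/100}-1)\le0.05\eta\varepsilon$ in total absolute value. By (M1), there is an action with $\x=\x_a$ and $\sig_a^T\w\ge1/2$; for $r\ge r_0$, take $\w=\sig_a$. This action has $Y\ge0.4\eta\varepsilon$. On the other hand, an action that is not poor and has $z_a(\x)\le\eta/10$ has $Y\le0.15\eta\varepsilon$.

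Since $\mu_*\ge1/2$, every action with $z_a(\x)\le\eta/10$, poor or not, has regret at least $\eta\varepsilon/8$. When $N_a\le B$, at most $10B/\eta=200T/M\le T/2$ rounds use other actions. The expected regret, averaged over $\sig_a\sim\nu_1$, is thus at least $\frac12\cdot\frac T2\cdot\frac{\eta\varepsilon}8$. \qed

\subsection{Completing the proof of Theorem \ref{thm:lower}}

Apply Lemma \ref{lem:build} with $n=\lfloor K^{1/(m-1)}/2\rfloor$ if $m\ge4$, and with $n=800$ if $m\in\{2,3\}$. For $K\ge C_m$ its condition on $K$ holds, $M\ge400$ and $n^3\le K$. Enlarging $C_m$ if necessary, we get
\[
M\eta\ge c_mK^{\left(1-\frac2{m-1}\right)_+},\qquad M/\eta^3\le K^4,\qquad\sqrt2\big(\|\thetab\|+\sqrt M\big)\le K^2\le S.
\]
Lemma \ref{lem:red} with $d_0=d$ and $r=1$ proves the claim for the unit ball. It also proves the first claim when $d<2m+1+r_0$, because $d$ can then be absorbed into $c_m$. For larger $d$, use $d_0=2m+1$ and $r=d-d_0\ge d/(2m+2)$. The resulting decision set is a compact convex subset of the unit ball of $\R^d$ that contains the origin, and Lemma \ref{lem:red} gives the stated bound. \qed

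\end{document}
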